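# On Solving Random Trust-Region Subproblems via Tripartite Graph Neural Networks: Exact Error Floors and the Power of Redundant Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex quadratically constrained quadratic programs (QCQPs) can be encoded as tripartite graphs. Wu et al. proved that graph neural networks (GNNs) on these graphs approximate optimal solutions, and left open how large the networks must be. We study this question for random trust-region subproblems with Wigner data, with the number $T$ of layers fixed and the number $n$ of variables tending to infinity.

The answer depends on constraints that do not affect the problem. Allow up to $m$ redundant convex constraints, chosen independently of the data. Assume that their coefficients and the Lipschitz constants of the network are polynomially bounded. For an explicit $\theta\in(0,1)$, the best relative squared error at constant width is:

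- exactly $\theta^{T+1}$ if $m=o(n/\log n)$;
- exactly $\theta^{2T+1}$ if $n\le m=o(n^2/\log n)$;
- at most $4\theta^{2^T}$ if $m\ge n^{\gamma}$ for some $\gamma>\omega$, the matrix multiplication exponent.

Extending the second floor to $m=n^{2+\delta}$ would therefore prove $\omega>2$. Hyperedge networks of width $o(n/\log n)$ cannot beat $\theta^{T+1}$ for any polynomial $m$. On suitably padded instances, the tripartite representation thus saves exponentially in depth.

## 1 Introduction

*Convex quadratically constrained quadratic programs* (QCQPs) appear throughout robust optimization and signal processing. Solving them by matrix factorization is costly, which motivates predicting their solutions with *graph neural networks* (GNNs).

Expressivity results support this approach for linear programs [1], quadratic programs [2] and semidefinite programs [3]. For QCQPs, Wu et al. [4] considered a hyperedge encoding, but chose a tripartite graph with a node for every quadratic term. They proved universal approximation for convex instances, and listed quantitative size bounds as future work. Their experiments enlarge a two-layer network on random instances, including the *trust-region subproblem* (TRS).

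Two lines of work bear on this question. The first restricts access to the data. Krylov-type lower bounds are known for algorithms based on matrix–vector products [5, 6]. Exact asymptotic errors are known for generalized first-order methods on random matrices [7, 8], and these are the closest precedent for our floors. Such results do not cover a tripartite GNN, which applies nonlinear maps to individual coefficients and may have growing width.

The second line restricts communication. Loukas [9] derived worst-case depth–width trade-offs for GNNs from distributed lower bounds. Our reduction follows this idea, but leads to a blackboard model in which every matrix entry is known to two players. Round-sensitive bounds are difficult in that model. For example, Assadi, Kol and Zhang [10] obtain $\Omega(n^{1/20^{\tau+1}})$ bits per player for finding a maximal independent set in $\tau$ rounds. We need a bound that loses no round and holds for all messages of $o(n)$ bits.

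This paper asks *how accurate a tripartite GNN of given depth can be, and what its quadratic-term nodes contribute*. We answer for random TRS instances, at fixed depth and under polynomial bounds on Lipschitz constants and coefficients.

- **Exact Error Floors.** On the original instances, width $o(n/\log n)$ is no better than width two. Adding $n$ redundant constraints doubles the effective depth. At constant width, $o(n^2/\log n)$ redundant constraints cannot do more.
- **Exponential Acceleration.** With $n^\gamma$ redundant constraints, for any $\gamma>\omega$, the unchanged architecture of width four has doubly exponentially small error in its depth.
- **Separation of Representations.** Hyperedge networks of width $o(n/\log n)$ remain subject to the first floor after any polynomial number of redundant constraints is added.

### Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. All limits are as $n\to\infty$, and "w.h.p." means with probability tending to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. Constants $C$ do not depend on $n$. The exponent of real matrix multiplication is $\omega\in[2,2.38)$.

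## 2 Graph Representation of Random QCQPs

### 2.1 Random Trust-Region Subproblems

Fix $r>0$. Fix also a symmetric random variable $\xi$ of variance one, with $\mathbb Ee^{s\xi}\le e^{\kappa s^2/2}$ for some $\kappa$ and all $s$. Let $W$ be a symmetric $n\times n$ matrix whose entries $W_{jk}$, $j\le k$, are independent copies of $\xi/\sqrt n$. Let $p\sim\mathcal N(0,I_n)$ be independent of $W$. We study

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^\top Qx+p^\top x\quad\text{s.t.}\quad\|x\|^2\le rn,\qquad Q:=W-\lambda_{\min}(W)I. \tag{2.1}
$$

The eigenvalue shift is the convexification used in [4]. After rescaling, (2.1) includes their sparse Gaussian TRS model at any fixed density $\pi$ and radius $\Delta$, with $r=\pi\Delta^2$.

Let $x^*$ be the optimal solution of least norm. We show below that $\|x^*\|^2=rn$ w.h.p. Define

$$
\operatorname{err}(y):=\frac{\|y-x^*\|^2}{rn},\qquad \theta:=\frac r{1+r}.
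$$

**Definition 1 (Padding).** A *padding of size $m$* is a deterministic list of constraints

$$
\tfrac12x^\top Q^ix+(p^i)^\top x+b^i\le0,\qquad Q^i\succeq0,\quad i=1,\dots,m,
$$

each of which holds strictly throughout the ball $\|x\|^2\le rn$.

A padding changes neither the feasible set nor $x^*$, and carries no information about $(W,p)$.

### 2.2 Tripartite and Hyperedge Representations

The *tripartite graph* of [4] has three kinds of nodes.

- **Variable nodes.** The node $u_j$ has feature $p_j$. The variable bounds are infinite here, and we omit them.
- **Quadratic nodes.** There is a node $v_{jk}$, $j\le k$, whenever $x_jx_k$ occurs in the objective or a constraint. Its feature is $2q_{jk}$ if $j\ne k$, and $q_{jj}$ otherwise. It is joined to $u_j$ and $u_k$ with weight $1$, or to $u_j$ with weight $2$ if $j=k$.
- **Constraint nodes.** The node $c_i$ has feature $b^i$. It is joined to $u_j$ with weight $p^i_j$, to $v_{jk}$ with weight $2q^i_{jk}$ if $j\ne k$, and to $v_{jj}$ with weight $q^i_{jj}$. The ball constraint also has such a node.

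We formalize the *hyperedge representation* discussed in [4] as follows. There is a node for each variable, and a *function node* for the objective and for each constraint. Every nonzero coefficient labels a hyperedge joining its function node to the variables of its term.

## 3 Theoretical Results

### 3.1 Message-Passing GNNs

A tripartite message-passing GNN (MP-GNN) first embeds the input features, using one map for each node type. Write $e$ for the edge weights. Each of the $T$ layers has its own maps $f_i,g_i$ and performs, in order,

$$
\begin{aligned}
\bar h^v&\gets g_1\Big(h^v,\sum_u e_{uv}f_1(h^u)\Big),\\
h^c&\gets g_2\Big(h^c,\sum_u e_{uc}f_2(h^u),\sum_v e_{vc}f_3(\bar h^v)\Big),\\
h^v&\gets g_3\Big(\bar h^v,\sum_c e_{vc}f_4(h^c)\Big),\\
h^u&\gets g_4\Big(h^u,\sum_c e_{uc}f_5(h^c),\sum_v e_{uv}f_6(h^v)\Big).
\end{aligned}
$$

A readout map computes $y_j$ from $h^{u_j}$ and the sums of the final states over each node type. The *width* $w$ is the largest dimension of a hidden state or message.

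A layer of a *hyperedge MP-GNN* updates the function nodes and then the variable nodes. Each update uses the node's own state and sums of messages from its incident hyperedges. A message is a learned function of the label and the states of the members of that hyperedge. Embedding and readout are as above.

**Definition 2 (Admissible networks).** A sequence of networks and paddings, indexed by $n$, is *admissible* if $T\ge1$ is fixed and the following quantities are at most $n^{O(1)}$:

- the size of the padding and the absolute values of its coefficients;
- the Lipschitz constant of every component map and the norm of its value at zero.

This includes networks whose maps are ReLU perceptrons of bounded depth, polynomial size and polynomially bounded weights.

### 3.2 Exact error floors

Our lower bounds come from the following communication model.

**Definition 3 (Protocols).** There are $n$ players and a blackboard. Player $j$ knows $p$ and row $j$ of $W$. In a round of *bandwidth* $b\ge1$, the following are written simultaneously.

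- Each player writes $b$ bits, depending on its input and the previous board.
- One *sketch* $\sum_{j\le k}\varphi_{jk}(W_{jk},p,\text{previous board})$ is written. The sum is taken in an abelian group of order at most $2^{nb}$.

Before the first round and after every round, an *oracle* writes $b$ bits that may depend arbitrarily on $(W,p)$. The output is a function of $p$ and the final board. All these functions need only be measurable.

**Lemma 1.** *Fix $\tau$. The output $y$ of any sequence of $\tau$-round protocols of bandwidth $o(n)$ satisfies $\operatorname{err}(y)\ge\theta^{\tau+1}-o_P(1)$.*

The solution splits into nearly orthogonal sums over paths of lengths $0,1,2,\dots$. We show that a round gives access to only one more path length. The main difficulty is that the player at an interior vertex knows both adjacent edges of a path, so its message can depend on two steps at once.

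Lemma 1 yields the lower bounds of our main theorem.

**Theorem 1.** *Let $y$ be the output of an admissible sequence of tripartite MP-GNNs on (2.1), with $T$ layers, width $w$ and padding size $m$.*

*(i) If $(m+1)\,w\log n=o(n)$, then*

$$\operatorname{err}(y)\ge\theta^{T+1}-o_P(1).$$

*Some admissible sequence with $m=0$ and $w=2$ has error $\theta^{T+1}+o_P(1)$.*

*(ii) If $(m+n)\,w\log n=o(n^2)$, then*

$$\operatorname{err}(y)\ge\theta^{2T+1}-o_P(1).$$

*Some admissible sequence with $m=n$ and $w=2$ has error $\theta^{2T+1}+o_P(1)$.*

The padding that attains (ii) is

$$
\tfrac12\sum_{k\ne i}(x_i+x_k)^2+x_i\le2(1+r)n^2,\qquad i=1,\dots,n. \tag{3.1}
$$

In particular, at constant width the range of $m$ in (i) is optimal up to a logarithmic factor. The lower bounds are proved in Appendices A and B, and the constructions are in Appendix C.

### 3.3 Redundant constraints give an exponential speed-up

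With more constraints, the quadratic nodes can square a matrix in a single layer.

**Theorem 2.** *For every $\gamma>\omega$ and $T\ge1$, there is an admissible sequence of $T$-layer tripartite MP-GNNs on (2.1), of width four and with $m\le n^\gamma$, such that*

$$\operatorname{err}(y)\le4\theta^{2^T}+o_P(1).$$

The hyperedge representation has no such mechanism.

**Proposition 1.** *Every admissible sequence of $T$-layer hyperedge MP-GNNs on (2.1) with $w\log n=o(n)$ satisfies $\operatorname{err}(y)\ge\theta^{T+1}-o_P(1)$, whatever its padding.*

Fix $r$ and use the padding of Theorem 2. Limiting error $\varepsilon$ then takes $O(\log\log(1/\varepsilon))$ tripartite layers of width four. On the same instances, it takes $\Omega(\log(1/\varepsilon))$ hyperedge layers of width $o(n/\log n)$.

Since $4\theta^{2^T}<\theta^{2T+1}$ for large $T$, Theorem 2 also limits improvements to Theorem 1.

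**Corollary 1.** *Suppose the floor of Theorem 1(ii) holds for every $T$ and all admissible sequences of width four with $m\le n^\gamma$. Then $\omega\ge\gamma$.*

## 4 Discussions

The floors concern the optimal solution, and they hold for every choice of admissible weights, however these are trained. They are asymptotic. The TRS solution loss in Table 1 of [4] barely changes between 42K and 6.7M parameters, but we do not claim to explain those values at $n=500$. We ran no experiments.

Our paddings are designed for the network, and we make no claim that naturally occurring constraints behave similarly. They reduce depth by enlarging the graph, so they need not reduce running time.

## 5 Conclusions

For random trust-region subproblems, we determined the optimal limiting error of admissible tripartite GNNs in two ranges of width and padding size. Equivalent formulations of one convex problem can require exponentially different depths, and the quadratic-term nodes make this possible. Padding sizes between $n^2/\log n$ and $n^\omega$ remain open, as do widths of order $n/\log n$ and above.

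## A Detailed proof of main theorem

### A.1 Sketch of the proof

(i) **Expansion.** We expand $x^*$ in Chebyshev polynomials of $W$ applied to $p$.

(ii) **Simulation.** We round a network so that each layer becomes one or two protocol rounds.

(iii) **Unpredictability.** We show that the output of $\tau$ rounds is nearly orthogonal to each term of degree above $\tau$.

### A.2 Expansion of the optimal solution

We use the following standard facts [11, Section 2.1; 12, Section 4.4]. In probability, the spectral distribution of $W$ tends to the semicircle law $\sigma$ on $[-2,2]$, and its extreme eigenvalues tend to $\pm2$. Moreover, $\mathbb E\|W\|^2\le C$.

Consequently, for every function $g$ continuous near $[-2,2]$,

$$
\frac1n\,p^\top g(W)p\to\int g\,d\sigma\quad\text{in probability}. \tag{A.1}
$$

Indeed, given $W$, the left side has mean $\operatorname{tr}g(W)/n$ and variance at most $2\|g(W)\|^2/n$.

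The polynomials $U_0=1$, $U_1=\lambda$, $U_{\ell+1}=\lambda U_\ell-U_{\ell-1}$ are orthonormal for $\sigma$. Their generating function is $\sum_\ell U_\ell s^\ell=(1-\lambda s+s^2)^{-1}$. Put $\rho=\sqrt\theta$ and $\zeta=\rho+1/\rho>2$. Taking $s=-\rho$ gives

$$
\psi(\lambda):=-\frac1{\lambda+\zeta}=\sum_{\ell\ge0}(-\rho)^{\ell+1}U_\ell(\lambda)\qquad\text{on }[-2,2]. \tag{A.2}
$$

The squared coefficients sum to $r$. Those with $\ell>\tau$ sum to $r\theta^{\tau+1}$.

**Proposition 2.** *We have $\|x^*-\psi(W)p\|^2=o_P(n)$, and $\|x^*\|^2=rn$ w.h.p.*

*Proof.* The function $s\mapsto\|(W+sI)^{-1}p\|^2/n$ is continuous and decreasing for $s>-\lambda_{\min}(W)$. For $s>2$, it converges by (A.1) to $\int(\lambda+s)^{-2}d\sigma$. This limit is strictly decreasing and equals $r$ at $s=\zeta$. Hence w.h.p. the function equals $r$ at some $\zeta_n=\zeta+o_P(1)$.

The point $-(W+\zeta_nI)^{-1}p$ lies on the boundary of the ball. It uniquely minimizes the objective plus $\frac\mu2\|x\|^2$, where $\mu=\zeta_n+\lambda_{\min}(W)>0$. It is therefore $x^*$. The resolvent identity now gives the first claim. ∎

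### A.3 From networks to protocols

**Proposition 3.** *Under the hypotheses of Theorem 1(i) or Proposition 1, a $T$-round protocol of bandwidth $o(n)$ reproduces the network output within distance one, w.h.p. Under the hypothesis of Theorem 1(ii), a $2T$-round protocol of bandwidth $o(n)$ does so.*

*Proof.* **Rounding.** W.h.p. all entries of $W$ and $p$ have absolute value at most $n$. For a fixed graph, the network is a composition of boundedly many stages, each with polynomial dimension and Lipschitz constant. There is thus a number $\Lambda=n^{O(1)}$ with two properties on this event. Every intermediate scalar lies in $[-\Lambda,\Lambda]$. Introducing errors of at most $1/\Lambda$ in these scalars changes the output by at most one.

We may therefore clip any scalar to $[-\Lambda,\Lambda]$ and round it to a multiple of $1/\Lambda$, since clipping never increases its distance from the exact value. A rounded scalar takes $O(\log n)$ bits. We round everything that is written on the board.

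In all cases, the first oracle message includes $\lambda_{\min}(W)$ and the last includes the readout sums. The initial variable states are functions of $p$.

**Theorem 1(i).** Before round $t$, the oracle writes the constraint states of layer $t$. The state of $v_{jk}$ is determined by $W_{jk}$, $p$, the padding and the board, and so is the existence of this node. Player $j$ can thus compute and write the new state of $u_j$. The bandwidth is $O((m+1)w\log n)=o(n)$.

**Theorem 1(ii).** Each layer takes two rounds. The first uses the sketch to write the sums $\sum_v e_{vc}f_3(\bar h^v)$ for all $c$. The summand for $v_{jk}$ depends only on $W_{jk}$, $p$ and the board. We round each summand and add in $(\mathbb Z/q\mathbb Z)^{(m+1)w}$, with $q=n^{O(1)}$ large enough to avoid wrap-around.

All constraint states are then known to every player. In the second round, the players write the variable states as before. The bandwidth is $O((1+m/n)w\log n)=o(n)$.

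**Proposition 1.** Before each round, the oracle writes the new state of the objective node. Constraint states depend only on deterministic coefficients and earlier variable states, so they need no communication. Player $j$ then writes its new state. The bandwidth is $O(w\log n)=o(n)$. ∎

### A.4 Proof of the lower bounds

Define the self-avoiding path matrices

$$
(P_\ell)_{jk}:=\sum_{\substack{j_0=j,\ j_\ell=k\\ j_0,\dots,j_\ell\text{ distinct}}}W_{j_0j_1}\cdots W_{j_{\ell-1}j_\ell},\qquad P_0:=I.
$$

The next two propositions are proved in Appendix B. The first is a version of the familiar relation between paths and Chebyshev polynomials; compare [13].

**Proposition 4.** *For fixed $\ell$, $\|P_\ell p-U_\ell(W)p\|=O_P(1)$.*

**Proposition 5.** *Fix $\ell\ge1$. If a sequence of $(\ell-1)$-round protocols of bandwidth $o(n)$ has output satisfying $\|y\|^2\le rn$, then $\mathbb E\langle y,P_\ell p\rangle=o(n)$.*

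*Proof of Lemma 1.* Projecting $y$ onto the ball does not increase its error, so assume $\|y\|^2\le rn$.

Fix $\ell>\tau$ and add empty rounds until there are $\ell-1$. Let the oracle append the sign of $\langle y,P_\ell p\rangle$ to its last message, and multiply the output by that sign. Proposition 5 gives $\mathbb E|\langle y,P_\ell p\rangle|=o(n)$. By Proposition 4, $\langle y,U_\ell(W)p\rangle=o_P(n)$.

For fixed $k>\tau$, put

$$
s=\sum_{\tau<\ell\le k}(-\rho)^{\ell+1}U_\ell(W)p,\qquad \alpha_k=\sum_{\tau<\ell\le k}\theta^{\ell+1}.
$$

By (A.1), (A.2) and Proposition 2, both $\|s\|^2/n$ and $\langle x^*,s\rangle/n$ tend to $\alpha_k$ in probability. Therefore

$$
\frac{\|x^*-y\|^2}n\ge\frac{\langle x^*-y,s\rangle^2}{n\|s\|^2}=\alpha_k+o_P(1).
$$

Finally, $\alpha_k\to r\theta^{\tau+1}$ as $k\to\infty$. ∎

Lemma 1 and Proposition 3 together prove Proposition 1 and both lower bounds of Theorem 1.

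## B Proof of propositions in Section A

### B.1 Proof of Proposition 4

For $\ell\ge1$, expand $WP_\ell$ into terms $W_{jj_0}W_{j_0j_1}\cdots W_{j_{\ell-1}j_\ell}$. This gives

$$WP_\ell=P_{\ell+1}+\sum_{i=0}^\ell N_i,$$

where $N_i$ collects the terms with $j=j_i$.

If $i\ne1$, each term is a product of $\ell+1$ distinct independent entries. There are at most $n^{\ell+1}$ terms in the whole matrix, and each monomial occurs boundedly often. Distinct monomials are orthogonal, so $\mathbb E\|N_i\|_F^2\le C$.

For $i=1$,

$$
(N_1-P_{\ell-1})_{jk}=\sum_\Gamma W_\Gamma\Big(\sum_{j_0\notin\Gamma}W_{jj_0}^2-1\Big).
$$

Here $\Gamma$ runs over self-avoiding paths of length $\ell-1$ from $j$ to $k$, and $W_\Gamma$ is the product along $\Gamma$. The bracket is independent of $W_\Gamma$ and has second moment $O(1/n)$. Different summands are orthogonal because $\xi$ is symmetric. Hence

$$\mathbb E\|N_1-P_{\ell-1}\|_F^2\le n^\ell\cdot n^{-(\ell-1)}\cdot C/n=C.$$

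Thus $P_\ell$ satisfies the recurrence for $U_\ell(W)$, including its initial conditions, up to errors of Frobenius norm $O_P(1)$. Since $\|W\|=O_P(1)$, induction gives $\|P_\ell-U_\ell(W)\|_F=O_P(1)$. The claim follows because $p$ is an independent standard Gaussian vector. ∎

### B.2 Information inequalities

Mutual information is measured in nats, so a $b$-bit message has entropy at most $b$. We use four standard facts.

**(F1)** If $X$ is a function of $(G,V)$ and $u\in[-1,1]$ is a function of $(G,Y)$, then

$$
\big|\mathbb E\big[X(u-\mathbb E[u\mid G])\big]\big|\le\sqrt{2\,\mathbb EX^2\cdot I(V;Y\mid G)}.
$$

To see this, replace $u$ by $\mathbb E[u\mid G,V]$ and apply the Pinsker and Cauchy–Schwarz inequalities.

**(F2)** Suppose $X_1,\dots,X_N$ are independent given $G$, and $\Pi$ has at most $s$ bits. By the chain rule, every fixed index set $U$ satisfies

$$\sum_{k\notin U}I(X_k;\Pi\mid G,X_U)\le s.$$

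**(F3)** If the coordinates of $a$ are independent copies of $\xi/\sqrt n$, then

$$\mathbb E\|\mathbb E[a\mid Y]\|^2\le\frac{2\kappa}n\,I(a;Y).$$

Indeed, the Donsker–Varadhan inequality gives $\langle s,\mathbb E_\nu a\rangle\le\mathrm{KL}(\nu\,\|\,\mathrm{law}(a))+\kappa\|s\|^2/(2n)$ for every law $\nu$. Optimize over $s$ and average over the conditional laws given $Y$.

**(F4)** Appending to $G$ a function of $(G,V)$, or a function of $(G,Y)$, does not increase $I(V;Y\mid G)$. Appending an arbitrary $b$-bit message increases it by at most $b$. Both statements follow from the chain rule.

### B.3 Proof of Proposition 5

The proof uses color-coding [14] and an induction in the style of pointer chasing [15]. The conditioning on complementary parts of two inputs follows [16].

**Levels.** Put $d=\lfloor n/(4\ell+4)\rfloor$, and fix disjoint sets $L_0,\dots,L_\ell\subset\{1,\dots,n\}$ of size $4d$. Define

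$$
A^t=W[L_t,L_{t-1}],\qquad z^0=p[L_0],\qquad z^t=A^tz^{t-1}.
$$

The blocks $A^t$ are independent. Given $z^{t-1}$, each coordinate of $z^t$ is sub-Gaussian with variance proxy $\kappa\|z^{t-1}\|^2/n$. By induction, every fixed moment of every coordinate is bounded.

We strengthen the protocol by splitting each sketch into its partial sums over $A^1,\dots,A^\ell$ and over the remaining entries. Let $Z_t$ be the oracle message after round $t$, with $Z_0$ the initial one. Let $\Pi_t$ be the board up to and including $Z_t$. It has at most $Cnb$ bits. We may assume $b\le n$.

Let $O_t$ consist of $p$ and all entries of $W$ outside $A^t$ and its transpose. For $R\subset L_t$, let $A^t_R$ denote the rows indexed by $R$. For $j\in L_t\setminus R$, set

$$
\delta_t(R,j):=\mathbb E\,\big|\mathbb E[z^t_j\mid O_t,\Pi_{t-1},A^t_R]\big|.
$$

Let $\delta_t(s)$ be its average over $|R|=s$ and $j\notin R$. By Jensen's inequality, $\delta_t(s)$ is nondecreasing in $s$. Put $\delta_t=\delta_t(2d)$. We prove

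$$
\delta_1\le C(b/n)^{1/2},\qquad \delta_{t+1}\le C\big(\delta_t^{1/4}+(b/n)^{1/4}\big)\quad(1\le t<\ell). \tag{B.1}
$$

We will also use that any conditional expectation $\bar z$ of a coordinate of $z^t$ satisfies

$$
\mathbb E\bar z^2\le(\mathbb E|\bar z|)^{1/2}(\mathbb E|\bar z|^3)^{1/2}\le C(\mathbb E|\bar z|)^{1/2}. \tag{B.2}
$$

**Base case.** Let $G=(O_1,A^1_R)$, so that $\mathbb E[z^1_j\mid G]=0$. Apply (F1) with $X=z^1_j$ and $u=\operatorname{sign}\mathbb E[z^1_j\mid G,Z_0]$. It gives $\delta_1(R,j)\le C\,I(A^1_j;Z_0\mid G)^{1/2}$. Averaging over $j$ and using (F2) proves the first bound in (B.1).

**Setting up the induction.** Write

$$J=L_{t+1},\quad K=L_t,\quad A=A^{t+1},\quad B=A^t,\quad z=z^t,\quad H=\Pi_{t-1}.$$

Let $O$ consist of $p$ and all entries outside these two blocks and their transposes. Then $O_t=(O,A)$ and $O_{t+1}=(O,B)$. Denote column $k$ of $A$ by $a_k$, and row $k$ of $B$ by $B_k$. The coordinate $z_k$ is a function of $(O,B_k)$.

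Given $(O,H)$, the messages of round $t$ are of three kinds.

- The players in $J$ and the partial sketch of $A$ produce a function $M_A$ of $A$.
- Player $k\in K$ produces a $b$-bit function $M_k$ of $(a_k,B_k)$.
- All remaining messages are functions of $B$.

We make the following auxiliary random choices, independently of the data.

- Choose a size uniformly in $\{2d,\dots,3d-1\}$, and then a uniform set $R\subset J$ of that size.
- Independently, choose a uniform partition $K=K_0\cup K_1\cup K_2$ with sizes $d,d,2d$.
- Choose $D$ uniformly among all subsets of $K_1$, and put $S=K_0\cup D$.

We write $\operatorname{av}$ for averages over these choices. They are held fixed inside every $\mathbb E$ and $I$.

Define $u_j=\operatorname{sign}\mathbb E[(Az)_j\mid O,B,\Pi_t,A_R]$ for $j\in J\setminus R$, and $u_j=0$ on $R$. Each $k\in K$ lies in $D$ with probability $1/8$. By monotonicity of $\delta_{t+1}(s)$,

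$$
d\,\delta_{t+1}\le\operatorname{av}\mathbb E\langle u,Az\rangle=8\operatorname{av}\mathbb E\Big\langle u,\sum_{k\in D}z_ka_k\Big\rangle. \tag{B.3}
$$

**Step 1: cutting between the blocks.** Define

$$
G_S=(O,B_S,a_{K\setminus S},H,M_A,M_S),\qquad u^D=\mathbb E[u\mid G_S,A_R].
$$

Given $(O,B_S,a_{K\setminus S})$, the blocks $A$ and $B$ are independent. Given also the preceding board, every non-oracle message is a function of just one of them. In particular, a player in $S$ needs only $A$, and a player in $K\setminus S$ needs only $B$. Applying (F4) message by message, and adding the entropy of $Z_t$, gives

$$I(A;B,Z_t\mid G_S)\le(t+1)b.$$

Apply the chain rule to the rows of $A$ in a uniformly random order. For $j$ uniform in $J\setminus R$, it gives

$$\operatorname{av}I(A_j;B,Z_t\mid G_S,A_R)\le(t+1)b/d.$$

The sign $u_j$ is a function of $(G_S,A_R,B,Z_t)$. The sum $\sum_{k\in D}A_{jk}z_k$ is a function of $(G_S,A_j)$ and has bounded second moment. Using (F1) in each coordinate,

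$$
\operatorname{av}\Big|\mathbb E\Big\langle u-u^D,\sum_{k\in D}z_ka_k\Big\rangle\Big|\le Cn(b/n)^{1/2}. \tag{B.4}
$$

**Step 2: moving one player across the cut.** For $k\in K_1$, let $g_k$ be the average of the vectors $u^D$ over $D\ni k$. Let $g_k^0$ be their average over $D\not\ni k$. Then

$$
\operatorname{av}_D\Big\langle u^D,\sum_{k\in D}z_ka_k\Big\rangle=\frac12\sum_{k\in K_1}z_k\langle a_k,g_k\rangle. \tag{B.5}
$$

The vectors $(g_k-g_k^0)/2$ are the degree-one Fourier coefficients of $D\mapsto u^D$ on the discrete cube. Since $\|u^D\|^2\le n$, Bessel's inequality gives

$$
\sum_{k\in K_1}\|g_k-g_k^0\|^2\le4n. \tag{B.6}
$$

Put

$$F_k=\big(O,H,A,B_{(K_0\cup K_1)\setminus\{k\}}\big),\qquad\bar z_k=\mathbb E[z_k\mid F_k].$$

For $k$ uniform in $K_1$, we have $\operatorname{av}\mathbb E|\bar z_k|=\delta_t(2d-1)\le\delta_t$. Identity (B.5) also holds with $\bar z_k$ in place of $z_k$. Together with (B.2) and $\mathbb E\|A\|^2\le C$, it yields

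$$
\operatorname{av}\mathbb E\sum_{k\in K_1}\bar z_k\langle a_k,g_k\rangle
\le2\sqrt n\,\operatorname{av}\mathbb E\Big[\|A\|\Big(\sum_{k\in K_1}\bar z_k^2\Big)^{1/2}\Big]
\le Cn\,\delta_t^{1/4}. \tag{B.7}
$$

It remains to bound the contribution of $z_k-\bar z_k$.

**Step 3: resampling one row.** Define

$$
Y_k=\big(O,H,M_A,M_{K_0},A_R,\ B_{(K_0\cup K_1)\setminus\{k\}},\ a_{(K_1\cup K_2)\setminus\{k\}}\big).
$$

This tuple determines $M_{k'}$ for every $k'\in K_1\setminus\{k\}$. Hence $(Y_k,B_k,M_k)$ determines $(G_S,A_R)$ for every $D\ni k$, and therefore determines $g_k$. Also, $Y_k$, $a_k$ and $g_k^0$ are functions of $F_k$.

Draw $B_k'$ from the conditional law of $B_k$ given $F_k$, independently of everything else given $F_k$. Let $z_k',M_k',g_k'$ result from substituting $B_k'$ for $B_k$ while keeping $F_k$ fixed. Then $(g_k',g_k^0)$ has the same law as $(g_k,g_k^0)$, so (B.6) gives

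$$
\sum_{k\in K_1}\mathbb E\|g_k-g_k'\|^2\le16n. \tag{B.8}
$$

Let $\hat a_k$ be the restriction of $a_k$ to $J\setminus R$. Put

$$Y_k^+=(Y_k,B_k,B_k',M_k,M_k'),\qquad\mu_k=\mathbb E[\hat a_k\mid Y_k^+].$$

The tuple $Y_k^+$ determines $z_k,z_k',g_k,g_k'$, and the last two vanish on $R$. Since $B_k$ and $B_k'$ are independent and identically distributed given $F_k$,

$$
\begin{aligned}
\mathbb E\big[(z_k-\bar z_k)\langle a_k,g_k\rangle\big]
&=\tfrac12\mathbb E\big[(z_k-z_k')\langle a_k,g_k-g_k'\rangle\big]\\
&=\tfrac12\mathbb E\big[(z_k-z_k')\langle\mu_k,g_k-g_k'\rangle\big].
\end{aligned}\tag{B.9}
$$

**Step 4: the column remains unknown.** The chain rule gives

$$
I(\hat a_k;Y_k^+)\le I(\hat a_k;Y_k,B_k)+I(\hat a_k;B_k'\mid Y_k,B_k)+2b.
$$

For the first term, put $U=(K_1\cup K_2)\setminus\{k\}$. The pair $(Y_k,B_k)$ is a function of $(\Pi_t,O,B,A_R,\hat a_U)$, and $\hat a_k$ is independent of $(O,B,A_R,\hat a_U)$. The term is thus at most

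$$I(\hat a_k;\Pi_t\mid O,B,A_R,\hat a_U).$$

Given $U$, the index $k$ is uniform among the $d+1$ remaining indices. By (F2), the average is at most $Cnb/(d+1)\le Cb$.

The second term is at most

$$
I(F_k,B_k;B_k')=I(F_k;B_k')=I(F_k;B_k)=I\big(B_k;H\mid O,A,B_{(K_0\cup K_1)\setminus\{k\}}\big).
$$

Here $k$ is uniform among $2d+1$ remaining indices, so (F2) again bounds the average by $Cb$.

By (F3), $\operatorname{av}\mathbb E\|\mu_k\|^2\le Cb/n$. The eighth moment of $z_k$ and the fourth moment of $\|a_k\|$ are bounded. Therefore

$$
\mathbb E\big[(z_k-z_k')^2\|\mu_k\|^2\big]
\le\big(\mathbb E\|\mu_k\|^2\big)^{1/2}\big(\mathbb E[(z_k-z_k')^4\|\mu_k\|^2]\big)^{1/2}
\le C\big(\mathbb E\|\mu_k\|^2\big)^{1/2}.
$$

Sum (B.9) over $k$, and apply Cauchy–Schwarz with (B.8). This gives

$$
\operatorname{av}\sum_{k\in K_1}\mathbb E\big[(z_k-\bar z_k)\langle a_k,g_k\rangle\big]\le Cn(b/n)^{1/4}. \tag{B.10}
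$$

Combining (B.3)–(B.5), (B.7) and (B.10) proves (B.1).

**Removing the levels.** Since $b=o(n)$, (B.1) gives $\delta_\ell=o(1)$, uniformly over the choice of levels. Extend $z^\ell$ by zero outside $L_\ell$. The output $y$ is a function of $(p,\Pi_{\ell-1})$. By Cauchy–Schwarz, (B.2) and $\delta_\ell(0)\le\delta_\ell$,

$$|\mathbb E\langle y,z^\ell\rangle|\le Cn\,\delta_\ell^{1/4}=o(n).$$

Now choose the levels uniformly at random. Distinct indices $j_0,\dots,j_\ell$ satisfy $j_t\in L_t$ for all $t$ with probability

$$\pi_n=\frac{(4d)^{\ell+1}}{n(n-1)\cdots(n-\ell)}\to(\ell+1)^{-(\ell+1)}>0.$$

The average of $z^\ell$ is therefore $\pi_nP_\ell p$, which proves the proposition. ∎

## C Proof of the upper bounds in Section 3

Let $W^\circ$ be $W$ with its diagonal set to zero. Sub-Gaussianity gives $\max_{j,k}|W_{jk}|=o_P(1)$, so $\|W-W^\circ\|=o_P(1)$. By (A.1) and Proposition 2, every fixed polynomial $\phi$ satisfies

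$$
\operatorname{err}\big(\phi(W^\circ)p\big)=\frac1r\int(\phi-\psi)^2d\sigma+o_P(1). \tag{C.1}
$$

W.h.p. all off-diagonal quadratic nodes have features in $[-\frac12,\frac12]$, and all diagonal ones have features at least $1$. A fixed piecewise linear embedding thus gives $v_{jk}$ the value $W^\circ_{jk}$ and, if needed, the indicator of $j=k$.

All maps after the embedding will be fixed polynomials. Clipping their inputs at a sufficiently large power of $n$ makes them admissible, and w.h.p. leaves the computation unchanged.

We repeatedly use the identity

$$
(MX)_j=\sum_kM_{jk}(X_j+X_k)-X_j\sum_kM_{jk}. \tag{C.2}
$$

### C.1 Attaining the floors of Theorem 1

**Part (i).** Let $u_j$ store $(p_j,X_j)$, where $X$ is initially a multiple of $p$. The first sub-layer gives $v_{jk}$ the sum $X_j+X_k$. In the third sub-layer, this node stores

$$\big(W^\circ_{jk},\ W^\circ_{jk}(X_j+X_k)\big). \tag{C.3}$$

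By (C.2), the fourth sub-layer can replace $X$ by $W^\circ X+\alpha p$ for any chosen constant $\alpha$. Horner's rule therefore evaluates $\phi(W^\circ)p$ for any $\phi$ of degree $T$, with width two. Take $\phi$ to be the truncation of (A.2) at degree $T$. By (C.1), the error is $\theta^{T+1}+o_P(1)$.

**Part (ii).** The constraints (3.1) are convex. On the ball their left sides are at most $rn^2+\sqrt{rn}$, so they form a padding.

Constraint $i$ is joined to $u_i$ with weight $1$, and to each off-diagonal quadratic node containing $i$ with weight $2$. Its other neighbors are diagonal nodes, where (C.3) vanishes. In the second sub-layer, it receives $(p_i,X_i)$ and twice the sum of the corresponding pairs (C.3). By (C.2), it can compute

$$Y_i=(W^\circ X)_i+\alpha p_i.$$

In the third sub-layer, an off-diagonal node $v_{jk}$ receives $2(Y_j+Y_k)$ and stores (C.3) with $Y$ in place of $X$. Diagonal nodes again store zero. In the fourth sub-layer, $u_j$ receives the sum of these pairs, together with $Y_j$ from constraint $j$. It computes $(W^\circ Y)_j+\alpha'p_j$.

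Each layer thus performs two Horner steps, with width two. Truncating (A.2) at degree $2T$ gives error $\theta^{2T+1}+o_P(1)$. ∎

### C.2 Proof of Theorem 2

**A convex padding that squares matrices.** We use the connection between matrix multiplication and decompositions of $\operatorname{tr}M^3$ into cubes [17].

Fix $\gamma'\in(\omega,\gamma)$. Recursing on a fixed real bilinear algorithm expresses $\operatorname{tr}(XYZ)$ as a sum of $O(n^{\gamma'})$ products of three linear forms. The recursion has depth $O(\log n)$, so the coefficients are polynomially bounded. Set $X=Y=Z=M$ with $M$ symmetric, and use

$$24abc=\sum_{s,t\in\{\pm1\}}st\,(a+sb+tc)^3.$$

This writes $\operatorname{tr}M^3$ as a linear combination of cubes $\langle U,M\rangle^3$ with $U$ symmetric.

To obtain convex constraints, apply

$$a^3=4(a+s)^3-6(a+2s)^3+4(a+3s)^3-(a+4s)^3$$

with $a=\langle U,M\rangle$ and $s=\|U\|\operatorname{tr}M$. The new linear forms have matrices $U+k\|U\|I\succeq0$, for $k=1,\dots,4$. After absorbing positive constants, we obtain $m=O(n^{\gamma'})$ matrices $Q^i\succeq0$ with polynomially bounded entries, and signs $\epsilon_i$, such that

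$$\operatorname{tr}M^3=\sum_{i=1}^m\epsilon_i\langle Q^i,M\rangle^3.$$

For large $n$, we have $m\le n^\gamma$. Taking gradients in the space of symmetric matrices gives

$$
M^2=\sum_{i=1}^m\epsilon_i\langle Q^i,M\rangle^2\,Q^i. \tag{C.4}
$$

In particular, every position $(j,k)$ is nonzero in some $Q^i$, so all quadratic nodes are present.

Put $\Lambda=rn(1+\max_i\|Q^i\|)$, $p^i=0$ and $b^i=-(3+\epsilon_i)\Lambda$. These constraints form a padding. A piecewise linear embedding sends $b^i$ to $\epsilon_i$, and sends the feature $-rn$ of the ball constraint to $0$. Each constraint node retains this value, and the ball node sends only zero messages.

**One layer.** Suppose the variable nodes store a vector $X$. Suppose also that the quadratic nodes store the entries of a symmetric matrix $M$, together with the diagonal indicator.

1. The node $v_{jk}$ receives $X_j+X_k$.
2. Constraint $i$ receives $\langle Q^i,M\rangle$ and computes $\epsilon_i\langle Q^i,M\rangle^2$.
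3. By (C.4), $v_{jk}$ receives $2(M^2)_{jk}$ if $j\ne k$, and $(M^2)_{jj}$ otherwise. It stores four numbers: $(2I-M^2)_{jk}$, the indicator, $M_{jk}$ and $M_{jk}(X_j+X_k)$.
4. It sends the last two numbers to its variables, halving them if $j=k$. By (C.2), $u_j$ obtains $(MX)_j$.

For any constant $\alpha$, one layer of width four therefore implements

$$(M,X)\mapsto\big(2I-M^2,\ (\alpha I-M)X\big).$$

**Convergence.** We use the recurrence of cyclic reduction [18]:

$$
\zeta_0=\zeta,\quad\zeta_{s+1}=\zeta_s^2-2,\qquad\lambda_0=\lambda,\quad\lambda_{s+1}=2-\lambda_s^2.
$$

Then $\zeta_s=\rho^{2^s}+\rho^{-2^s}$, and $|\lambda_s|\le2$ whenever $|\lambda|\le2$. Moreover,

$$(\zeta_s-\lambda_s)(\zeta_s+\lambda_s)=\zeta_{s+1}+\lambda_{s+1}.$$

Start from $(W^\circ,p)$, use $\alpha=\zeta_s$ in layer $s+1$, and output $-X/\zeta_T$. The result is $\phi(W^\circ)p$, where

$$
\phi(\lambda)=-\frac1{\zeta_T}\prod_{s<T}(\zeta_s-\lambda_s)=\psi(\lambda)\Big(1+\frac{\lambda_T}{\zeta_T}\Big).
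$$

Thus $|\phi-\psi|\le2\rho^{2^T}|\psi|$ on $[-2,2]$. Since $\int\psi^2d\sigma=r$, equation (C.1) gives $\operatorname{err}(y)\le4\theta^{2^T}+o_P(1)$. ∎
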